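# A lower bound for accelerating the Iterative Soft Thresholding Algorithm with matrix factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Soft Thresholding Algorithm (ISTA) solves sparse coding problems at rate $1/k$, and its trained version LISTA is often much faster. Moreau and Bruna (2017) relate this speedup to factorizations $B=A^\top SA-R$ of the Gram matrix, with $A$ orthogonal, $S$ diagonal and $R\succeq0$. They obtain a $1/k$ bound with a possibly better constant, and argue from experiments that LISTA cannot accelerate without such a factorization.

We prove that the rate $1/k$ is optimal for these schemes in the worst case. The rotations are unrestricted, may change at every layer, and may be tuned to the dictionary and to the input distribution. The bound holds on overcomplete Walsh–Fourier dictionaries. It also holds, at every depth, with only two atoms and two inputs, although any single input can be solved to arbitrary accuracy in one layer. With two atoms, factorized schemes need a depth proportional to the condition number, while four layers of LISTA are exact on all inputs. The factorization is therefore not necessary for acceleration. We also give a depth bound for every dictionary with independent atoms, which is linear in the dimension for generic square dictionaries.

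## 1 Introduction

Sparse coding represents a signal $x\in\mathbb R^n$ with a few atoms of a dictionary $D\in\mathbb R^{n\times m}$. In its convex form, the Lasso (Tibshirani, 1996), the code is

$$z^*(x)\in\arg\min_z F_x(z),\qquad F_x(z)=\tfrac12\|x-Dz\|^2+\lambda\|z\|_1. \tag{1}$$

Write $B=D^\top D$, $L=\|B\|$ and $F_x^*=\min F_x$. Started at zero, ISTA satisfies $F_x(z_k)-F_x^*\le L\|z^*\|^2/(2k)$ for every minimizer $z^*$ (Beck and Teboulle, 2009, Theorem 3.1). When many signals share a dictionary, the iterations can be unfolded into a network and trained. This is LISTA (Gregor and LeCun, 2010).

Moreau and Bruna (2017) proposed a mechanism for the resulting speedup. Each layer replaces the majorant $LI$ of $B$ by a tighter one, $A^\top SA\succeq B$, and thresholds in the basis $A$. The price is a distortion of the $\ell_1$ norm. They bound the error of this scheme from above, and leave open how much is gained by adapting it to the input distribution. Their claim that the factorization is necessary rests on an experiment with a Fourier dictionary.

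Later work on LISTA took other directions. Chen et al. (2018) prove linear convergence to a sufficiently sparse ground truth, and Liu et al. (2019) give a lower bound for coupled networks that produce no false positives. For problem (1), Ablin et al. (2019) show that if the weights of a coupled network converge and its outputs converge to $z^*$, then the limiting layer is an ISTA step. This does not restrict what can be done at a prescribed depth.

Lower bounds from convex optimization do not settle the matter either. Oracle bounds (Nemirovski and Yudin, 1983), worst cases of gradient descent (Drori and Teboulle, 2014) and bounds for step size schedules (Ma and Chen, 2026) all choose the objective after the algorithm. A factorized scheme is chosen after the dictionary, and one of its layers can invert $B$. We know of no earlier lower bound for this class.

We ask whether the best sequence of factorizations has a better worst-case rate than ISTA, and show that it does not.

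- For every $k$, there is an overcomplete dictionary on which every scheme of depth $k$ has expected error at least $2^{-14}L\rho^2/k$, for codes of norm at most $\rho$ (Corollary 5).
- For every dictionary with independent atoms, a depth of order $\max_{s\in\{\pm1\}^m}s^\top B^{-1}s/\operatorname{tr}B^{-1}$ is necessary, even for codes with one nonzero entry (Theorem 6).
- For two atoms and two explicit inputs, the optimal depth is of the order of the condition number of $B$ (Theorem 10). LISTA is exact at depth four (Proposition 11).

The paper is organized as follows. Section 2 shows that factorized schemes are nearly linear and applies this to Walsh–Fourier dictionaries. Section 3 treats arbitrary and generic dictionaries with independent atoms. Both arguments need the dimension to exceed the depth. Section 4 removes this restriction with a geometric argument in the plane, and compares with LISTA.

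## 2 Limits of Sparse Coding with Matrix Factorizations

### 2.1 Admissible Networks

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\dagger$ denotes the pseudo-inverse. Soft thresholding is $h_\theta(u)_i=\operatorname{sign}(u_i)(|u_i|-\theta_i)_+$. A LISTA layer is a map $z\mapsto h_\theta(W_gz+W_ex)$, with arbitrary matrices $W_g,W_e$ and a threshold vector $\theta\ge0$.

**Definition 1 (Admissible network).** A pair $(A,S)$ is *admissible* if $A$ is orthogonal, $S$ is diagonal and positive definite, and $R=A^\top SA-B\succeq0$. An *admissible network* of depth $k$ consists of admissible pairs $(A_j,S_j)_{0\le j<k}$. It computes $z_0=0$ and

$$z_{j+1}=A_j^\top h_{\lambda S_j^{-1}}\big(A_jz_j+S_j^{-1}A_jD^\top r_j\big),\qquad r_j=x-Dz_j,$$

where the thresholds are the diagonal entries of $\lambda S_j^{-1}$.

These are the FacNet layers of Moreau and Bruna, under the sign condition on $R$ used in their analysis. ISTA is the case $(A_j,S_j)=(I,LI)$. The pairs may depend on $D$, $\lambda$, $k$ and the input distribution, but not on the individual input.

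The optimality condition for soft thresholding gives

$$z_{j+1}=z_j+A_j^\top S_j^{-1}\big(A_jD^\top r_j-\lambda\sigma_j\big),\qquad \sigma_j\in\partial\|\cdot\|_1(A_jz_{j+1})\subset[-1,1]^m. \tag{2}$$

A vector $z^*$ solves (1) if and only if $r^*=x-Dz^*$ satisfies $D^\top r^*\in\lambda\,\partial\|\cdot\|_1(z^*)$ (see Osborne et al., 2000). Expanding $F_x$ around $z^*$ then yields

$$F_x(z_k)-F_x^*=\tfrac12\|D(z_k-z^*)\|^2+\lambda\|z_k\|_1-\langle D^\top r^*,z_k\rangle\ \ge\ \tfrac12\|r_k-r^*\|^2. \tag{3}$$

### 2.2 Non-asymptotic Lower Bound

We start with a form of the standard energy inequality for relaxed projections.

**Lemma 2.** Let $(A,S)$ be admissible and $G=DA^\top S^{-1/2}$. For all $\xi\in\mathbb R^n$ and $f\in\mathbb R^m$,

$$\|(I-GG^\top)\xi+Gf\|^2\le\|\xi\|^2+\|f\|^2 .$$

*Proof.* Admissibility gives $G^\top G\preceq I$, so $N=GG^\top$ satisfies $0\preceq N\preceq I$. The block matrix $T=[\,I-N,\ G\,]$ has $TT^\top=I-N+N^2\preceq I$. ∎

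The contributions of the thresholds therefore accumulate in squared norm, whatever the rotations.

**Proposition 3.** Let $\nu=\dim\ker D$. For every admissible network of depth $k$, there are a matrix $P$ and a subspace $V\subset\mathbb R^n$ of dimension at most $k\nu$ such that, for all $x$,

$$r_k(x)=Px+\omega(x)+\xi(x),\qquad \omega(x)\in V,\qquad \|\xi(x)\|^2\le k\lambda^2\operatorname{tr}B^\dagger. \tag{4}$$

The decomposition also holds with $V=\{0\}$ and $\|\xi(x)\|^2\le\lambda^2\sum_j\operatorname{tr}S_j^{-1}$.

*Proof.* With $G_j=DA_j^\top S_j^{-1/2}$, equation (2) gives

$$r_{j+1}=(I-G_jG_j^\top)r_j+\lambda G_jS_j^{-1/2}\sigma_j .$$

In layer $j$, mark $\nu$ coordinates with the smallest entries of $S_j$. Split $\sigma_j=\sigma_j'+\sigma_j''$ into its marked and unmarked parts. Unrolling the recursion expresses $r_k$ as a sum of three terms.

The term coming from $r_0=x$ is linear in $x$. The term $\omega$ coming from the $\sigma_j'$ is a combination of $k\nu$ vectors that do not depend on $x$. By Lemma 2 and induction, the term $\xi$ coming from the $\sigma_j''$ satisfies

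$$\|\xi\|^2\le\lambda^2\sum_j\|S_j^{-1/2}\sigma_j''\|^2\le\lambda^2\sum_j\ \sum_{i\text{ unmarked}}\frac1{(S_j)_{ii}} .$$

Since $A_j^\top S_jA_j\succeq B$, the $i$-th smallest entry of $S_j$ is at least the $i$-th smallest eigenvalue of $B$. Each inner sum is thus at most $\operatorname{tr}B^\dagger$. For the second statement, mark no coordinate. ∎

We now build a dictionary whose optimal residual $r^*(x)$ is far from every map of the form (4). Let $m$ be a power of two and let $\chi_1,\dots,\chi_m\in\{\pm1\}^m$ be the Walsh vectors, which are orthogonal. Fix $1\le d<n\le m$ and $\kappa\ge1$. The rows of $D$ are

$$\sqrt{\frac{L}{\kappa m}}\,\chi_i^\top\quad(1\le i\le d),\qquad\qquad \sqrt{\frac Lm}\,\chi_i^\top\quad(d<i\le n).$$

All atoms have the same norm, and we choose $L$ so that this norm is one. The eigenvalues of $B$ are $L/\kappa$, $L$ and $0$, with multiplicities $d$, $n-d$ and $\nu=m-n$.

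For $i\le d$, put $w_i=(\lambda\kappa/L)\chi_i$ and $u_i=Dw_i$, so that $D^\top u_i=\lambda\chi_i$. For $c\ge1$, the input $cu_i$ then has the minimizer $(c-1)w_i$, with residual $u_i$. We draw $i$ uniformly from $\{1,\dots,d\}$, and take $x=u_i$ with probability $3/4$ and $x=3u_i$ otherwise. These minimizers have norm at most $\rho=2\lambda\kappa\sqrt m/L$.

**Theorem 4.** For this dictionary and this distribution, every admissible network of depth $k$ satisfies

$$\mathbb E\big[F_x(z_k)-F_x^*\big]\ \ge\ \frac{L\rho^2}{8\kappa}\left(\frac12-\frac{k\nu}{2d}-\sqrt{\frac k\kappa+\frac{kd}m}\right)_+^2 .$$

One LISTA layer is exact on the same inputs.

*Proof.* The $u_i$ are orthogonal, with common squared norm $U^2=\lambda^2\kappa m/L=L\rho^2/(4\kappa)$. Since $\operatorname{tr}B^\dagger\le(m+d\kappa)/L$, the remainder in (4) has norm at most

$$\eta=U\sqrt{k/\kappa+kd/m}.$$

Let $\epsilon(x)=\|r_k(x)-r^*(x)\|$ and let $\Pi$ be the orthogonal projector onto $V^\perp$. The linear term of (4) cancels in $3r_k(u_i)-r_k(3u_i)$, whereas $3r^*(u_i)-r^*(3u_i)=2u_i$. Subtracting and applying $\Pi$ gives

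$$3\epsilon(u_i)+\epsilon(3u_i)\ge2\|\Pi u_i\|-4\eta .$$

By orthogonality, $\sum_i\|\Pi u_i\|\ge U^{-1}\sum_i\|\Pi u_i\|^2\ge(d-k\nu)U$. Hence $\mathbb E\,\epsilon\ge\frac U2(1-k\nu/d)-\eta$. The bound follows from (3) and Jensen's inequality.

Finally, the layer $x\mapsto h_{\lambda\kappa/L}\big((\kappa/L)D^\top x\big)$ sends $cu_i$ to $(c-1)w_i$. ∎

**Corollary 5.** Let $k,\nu\ge1$ and let $m\ge128k^2\nu$ be a power of two. There are a dictionary of $m$ unit atoms in $\mathbb R^{m-\nu}$ and a distribution of inputs, with minimizers of norm at most $\rho$, such that

$$\frac{L\rho^2}{2^{14}\,k}\ \le\ \inf\ \mathbb E\big[F_x(z_k)-F_x^*\big]\ \le\ \frac{L\rho^2}{2k}.$$

The infimum is over all admissible networks of depth $k$.

*Proof.* Take $d=4k\nu$ and $\kappa=32k$. The bracket in Theorem 4 is at least $\frac12-\frac18-\frac14=\frac18$. ISTA gives the upper bound. ∎

**Remark.** A learned linear starting point $z_0=Wx$ only changes $P$ in (4). The lower bounds of Sections 2 and 3 hold for it unchanged.

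### 2.3 Interpretation

#### 2.3.1 Adapting the factorization to the inputs

No argument based on a single input can give such a bound. Let $a$ be a unit vector and $s>a^\top Ba$. Take $a^\top$ as the first row of $A$, and let $S=\operatorname{diag}(s,t,\dots,t)$. This pair is admissible for large $t$, by a Schur complement. As $t\to\infty$, the layer updates only the coordinate $a^\top z$.

Given an input with $z^*\ne0$, choose $a=z^*/\|z^*\|$. Then $a^\top D^\top x=\|z^*\|\,a^\top Ba+\lambda\|a\|_1$. As $s$ decreases to $a^\top Ba+\lambda(\|a\|_1-1)/\|z^*\|$, the output of this single layer tends to $z^*$. The difficulty in Theorem 4 is to serve two amplitudes with the same weights.

#### 2.3.2 The role of redundancy

The subspace $V$ cannot be removed from (4). In the dictionary above, let $e$ be a unit vector of $\ker D$, and choose $b$ so that $a=(w_i+be)/\|w_i\|_1$ has unit norm. A layer along $a$, with $s$ decreasing to $a^\top Ba=\lambda/\|w_i\|_1$, sends $cu_i$ to $(c-1)(w_i+be)$ in the limit. A second layer along $e$, with $s$ small, erases the component on $e$. One kernel direction thus solves one ray in two layers, which is why we take $d>k\nu$.

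At arbitrary redundancy, the second statement of Proposition 3 still applies. Put $\tau=\frac Lm\sum_j\operatorname{tr}S_j^{-1}$, which equals $k$ for ISTA. The proof of Theorem 4 runs with $V=\{0\}$ and $\eta=U\sqrt{\tau/\kappa}$. For $\kappa=16T$, every admissible network with $\tau\le T$ has expected error at least $2^{-11}L\rho^2/T$. A better worst-case rate therefore requires an unbounded mean step size, whatever the rotations.

#### 2.3.3 The condition on the residual

The condition $R\succeq0$ can be relaxed to $\beta A^\top SA\succeq B$ with $1\le\beta<2$. Using $T=[\,I-N,\ \sqrt{2-\beta}\,G\,]$ in Lemma 2 multiplies the bound in (4) by $\beta/(2-\beta)$.

It cannot be dropped altogether. With $A_j=I$ and occasional very long steps, Bok and Altschuler (2025) obtain the rate $k^{-\log_2(1+\sqrt2)}$. Our results concern the factorization analyzed by Moreau and Bruna. They do not cover a FacNet whose training leaves $S$ unconstrained.

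## 3 Generic Depth Control

In this section the atoms $D_1,\dots,D_m$ are linearly independent. Define

$$\Gamma(D)=\frac{\max_{s\in\{\pm1\}^m}s^\top B^{-1}s}{\operatorname{tr}B^{-1}} .$$

This is the ratio of the maximum of a quadratic form on the cube to its mean, and $1\le\Gamma(D)\le m$. If $v$ is a unit eigenvector of $B$ with eigenvalue $\mu$, choosing $s$ to be the signs of $v$ gives $\Gamma(D)\ge\|v\|_1^2/(\mu\operatorname{tr}B^{-1})$.

Moreau and Bruna expected non-sparse eigenvectors with large eigenvalues to obstruct acceleration. The next result finds an obstruction in those with small eigenvalues.

**Theorem 6 (Depth certificate).** For every $D$ with independent atoms and every $\lambda>0$, there is a distribution on $m+1$ inputs with the following properties.

1. Every code $z^*(x)$ has at most one nonzero entry.
2. One LISTA layer computes every code exactly.
3. Every admissible network of depth $k\le\Gamma(D)/36$ satisfies $\mathbb E\,F_x(z_k)\ge\frac{61}{60}\,\mathbb E\,F_x^*$.

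*Proof.* Let $s$ attain the maximum in $\Gamma(D)$, and put $w=\lambda B^{-1}s$ and $u=Dw$. Flipping $s_i$ does not increase the quadratic form, so $s_iw_i\ge\lambda(B^{-1})_{ii}>0$. It follows that

$$D^\top u=\lambda s,\qquad \|u\|^2=\lambda\|w\|_1=\lambda^2\,\Gamma(D)\operatorname{tr}B^{-1}.$$

Set $x_0=u$ and $x_i=u+\|w\|_1s_iD_i$. Their codes are $0$ and $\|w\|_1s_ie_i$, where $e_i$ is the $i$-th canonical vector, and all have residual $u$. Since $D^\dagger x=w+z^*(x)$ on these inputs, the layer $x\mapsto h_{|w|}(D^\dagger x)$ is exact.

Let $\pi_i=|w_i|/\|w\|_1$, so that $\sum_i\pi_ix_i=2x_0$. Give mass $2/3$ to $x_0$ and mass $\pi_i/3$ to $x_i$. In (4) we have $V=\{0\}$ and $\|\xi\|\le\|u\|/6$. Therefore

$$\Big\|2r_k(x_0)-\sum_i\pi_ir_k(x_i)\Big\|\le\frac{\|u\|}2,\qquad\text{while}\qquad 2r^*(x_0)-\sum_i\pi_ir^*(x_i)=u .$$

Hence $\mathbb E\|r_k-r^*\|\ge\|u\|/6$, and by (3) the expected error is at least $\|u\|^2/72$. Finally, $\mathbb E\,F_x^*=\big(\frac23\cdot\frac12+\frac13\cdot\frac32\big)\|u\|^2=\frac56\|u\|^2$. ∎

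Following Moreau and Bruna, we call a dictionary *generic* when its atoms are drawn independently and uniformly from the unit sphere.

**Corollary 7.** For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $m\le n$, a generic dictionary satisfies

$$\Gamma(D)\ge c_\delta\,\frac{m}{n-m+1}$$

with probability at least $1-\delta$.

The proof is in Appendix B. On a generic square dictionary, admissible networks thus need $\Omega(m)$ layers for a task that takes LISTA one layer.

## 4 Two Atoms and Two Inputs

The preceding results leave room for a faster rate with a constant depending on the dimension. We now exclude this.

Let $D$ have two unit atoms with $\langle D_1,D_2\rangle=\gamma\in[0,1)$. Then $L=1+\gamma$, the condition number of $B$ is $\kappa=(1+\gamma)/(1-\gamma)$, and $v=(1,-1)/\sqrt2$ is an eigenvector for $1-\gamma$. For $y\ge5$, consider the input and code

$$x_y=\frac{\lambda y}{1-\gamma}\,Dv,\qquad z^*(x_y)=\frac{\lambda(y-\sqrt2)}{1-\gamma}\,v .$$

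The offset $\sqrt2$ is $\|v\|_1$. A layer that moves quickly along $v$ must threshold in a direction close to $v$, and so it produces the offset $\|v\|_2=1$. We must show that no short sequence of layers can correct this.

In Sections 4.1 and 4.2 we use the eigenbasis of $B$, and measure $z$ in units of $\lambda/L$ and $B,S$ in units of $L$. This preserves admissibility. In these reduced coordinates,

$$z=(p,q),\qquad B=\operatorname{diag}(1,1/\kappa),\qquad v=(0,1),\qquad z^*=\kappa(y-\sqrt2)v,$$

and (2) becomes

$$z_{j+1}=z_j+A_j^\top S_j^{-1}\big(A_j\,g(z_j)-\sigma_j\big),\qquad g(z)=yv-Bz. \tag{5}$$

### 4.1 Controlling the Iterates

Let $\operatorname{sgn}t=1$ for $t\ge0$ and $\operatorname{sgn}t=-1$ otherwise. Call a unit vector $a$ *feasible at $z$* if

$$a^\top g(z)>\operatorname{sgn}(a^\top z).$$

This notion does not involve the weights of the network.

**Lemma 8.** An admissible layer moves $z$ to its output $z'$ along at most two segments of positive length. If one of them has unit direction $a$ and end point $\hat z$, then $a^\top g(\hat z)\ge-1$, and $a$ is feasible at every other point of the segment.

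*Proof.* Assume $z'\ne z$. Let $a_1^\top,a_2^\top$ be the rows of $A$ and let $t=A(z'-z)$. Changing the sign of a row does not change the layer, so we may assume $t\ge0$. By (5), $St=Ag(z)-\sigma$. Hence

$$f:=Ag(z')-\sigma=ARA^\top t,\qquad t^\top f\ge0 .$$

Some index $i$ therefore has $t_i>0$ and $f_i\ge0$. Relabel so that $i=2$, and go from $z$ to $z'$ through $z''=z+t_1a_1$. We have $a_1^\top z''=a_1^\top z'$ and

$$a_1^\top g(z'')-\sigma_1=(S_{11}-a_1^\top Ba_1)\,t_1\ge0 .$$

On both segments, then, $a^\top g(\hat z)\ge\hat\sigma$ for some $\hat\sigma\in\partial|\cdot|(a^\top\hat z)$. In particular $a^\top g(\hat z)\ge-1$.

At an earlier point $\zeta$ of the segment, $a^\top g(\zeta)>a^\top g(\hat z)$ because $B\succ0$. Also $\operatorname{sgn}(a^\top\zeta)\le\hat\sigma$ because $a^\top\zeta<a^\top\hat z$. So $a$ is feasible at $\zeta$. ∎

**Lemma 9.** For $y\ge5$ and $\kappa\ge1$, there is a compact convex set $K$ containing $0$ such that:

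1. $v^\top z>\|z\|/y$ for every $z\in K\setminus\{0\}$;
2. if $a$ is feasible at $z\in K$, then $z+ta\in K$ for all small $t>0$.

*Proof sketch.* (The full proof is in Appendix A.) From the origin, follow the two curves whose unit tangent $a$ satisfies $a^\top g(z)=1$. In signal space they are involutes of an ellipse, so they can be written explicitly. We join them by a circular arc at the points where their distance to the origin stops increasing. No feasible direction leaves the enclosed region.

### 4.2 The Depth of Factorized Networks

**Theorem 10.** Let $D$ have two unit atoms and let $\kappa$ be the condition number of $B$. For every $\lambda>0$ and every admissible network of depth $k\le10^{-5}\kappa$, one of the inputs $x\in\{x_5,x_9\}$ satisfies

$$F_x(z_k)-F_x^*\ \ge\ 10^{-4}\big(F_x(0)-F_x^*\big)=10^{-4}\,\frac{L\|z^*\|^2}{2\kappa}.$$

In particular, for $\kappa=10^5k$ the error is at least $cL\|z^*\|^2/k$, with a universal constant $c>0$.

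*Proof.* Fix $y\ge5$ and work in reduced coordinates.

*The iterates lie in $K\setminus\{0\}$ for $j\ge1$.* Suppose that a segment of Lemma 8 starts in $K$ and leaves it. Its direction is feasible at its last point in $K$, which contradicts Lemma 9(2). So all segments stay in $K$.

No segment ends at $0$. Otherwise Lemma 9(1), applied to its starting point, would give $a^\top g(0)=y\,a^\top v<-1$, contrary to Lemma 8. The first layer does move, because $z_1=0$ would force $yA_0v=\sigma_0$, and hence $y\le\sqrt2$.

*Rows close to $\pm v$ have a known sign.* Let $a=(a_p,a_q)$ be a row of $A_j$, and let $\sigma$ be the matching entry of $\sigma_j$. By Lemma 9(1), the point $z_{j+1}=(p,q)$ has $q>\|z_{j+1}\|/y$ and $|p|<\sqrt{1-y^{-2}}\,\|z_{j+1}\|$.

If $|a_p|\le1/y$, then $|a_qq|>|a_pp|$. Thus $\sigma=\operatorname{sign}a_q$ and $(a_q-\sigma)^2\le1-a_q^2=a_p^2$. If $|a_p|>1/y$, then $(a_q-\sigma)^2\le4\le4y^2a_p^2$. Summing over the two rows gives

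$$\|S_j^{-1/2}(A_jv-\sigma_j)\|^2\le4y^2\,(A_j^\top S_j^{-1}A_j)_{11}\le4y^2\,(B^{-1})_{11}=4y^2. \tag{6}$$

*The output is nearly proportional to $y-1$.* Define a sequence that does not depend on $y$ by

$$\bar z_0=0,\qquad \bar z_{j+1}=\bar z_j+A_j^\top S_j^{-1}A_j(v-B\bar z_j).$$

Put $\xi_j=B^{1/2}\big(z_j-(y-1)\bar z_j\big)$ and $G_j=B^{1/2}A_j^\top S_j^{-1/2}$. By (5),

$$\xi_{j+1}=(I-G_jG_j^\top)\xi_j+G_jS_j^{-1/2}(A_jv-\sigma_j).$$

Lemma 2, applied to the dictionary $B^{1/2}$, and (6) give $\|\xi_k\|\le2y\sqrt k$.

*Comparing the two inputs.* Write $\|z\|_B=\|B^{1/2}z\|$. The vector $\bar z_k$ cancels in $2z_k(x_5)-z_k(x_9)$, so

$$\|2z_k(x_5)-z_k(x_9)\|_B\le38\sqrt k,\qquad\text{while}\qquad\|2z^*(x_5)-z^*(x_9)\|_B=(\sqrt2-1)\sqrt\kappa .$$

For one of the two inputs, therefore,

$$\|z_k-z^*\|_B\ge\tfrac13\big((\sqrt2-1)\sqrt\kappa-38\sqrt k\big)\ge0.09\sqrt\kappa .$$

Both inputs have $\|z^*\|_B\le8\sqrt\kappa$. Inequality (3) is an equality at $z=0$, so the ratio of the final error to the initial one is at least $(0.09/8)^2>10^{-4}$. ∎

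**Remark.** On these inputs, each ISTA step multiplies the error by $(1-1/\kappa)^2$, so $\lceil5\kappa\rceil$ steps bring the ratio below $10^{-4}$. The optimal depth is thus $\Theta(\kappa)$. Two inputs are needed, by Section 2.3.1. Two atoms are needed as well, since one ISTA step is exact for one atom.

### 4.3 Comparison with LISTA

We return to the original coordinates. The Lasso in two variables has an elementary solution, and the next result shows that it fits in the LISTA architecture.

**Proposition 11.** For two independent unit atoms, a LISTA network of depth four outputs $z^*(x)$ for every $x$.

*Proof.* Write $D^\top x=(b_1,b_2)$, $z^*=(c_1,c_2)$ and $D^\top r^*=(g_1,g_2)$. The optimality conditions are

$$g_1=b_1-c_1-\gamma c_2\in\lambda\,\partial|c_1|,\qquad g_2=b_2-\gamma c_1-c_2\in\lambda\,\partial|c_2| .$$

The first gives $c_1=h_\lambda(b_1-\gamma c_2)$. Hence $g_2=\psi(c_2)$, where $\psi(t)=b_2-t-\gamma h_\lambda(b_1-\gamma t)$ is strictly decreasing.

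If $c_2>0$, then $g_2=\lambda<\psi(0)$. If $c_2<0$, then $g_2=-\lambda>\psi(0)$. If $c_2=0$, then $g_2=\psi(0)\in[-\lambda,\lambda]$. In all cases $g_2=\psi(0)-h_\lambda(\psi(0))$.

Set $\alpha=h_\lambda(b_1)$ and $\beta=h_\lambda(b_2-\gamma\alpha)$. The last identity reads $\gamma c_1+c_2=\gamma\alpha+\beta$. Substituting it into the first condition gives

$$c_1=h_{\lambda/(1-\gamma^2)}\!\left(\frac{b_1-\gamma^2\alpha-\gamma\beta}{1-\gamma^2}\right),$$

and the second condition gives $c_2=h_\lambda(b_2-\gamma c_1)$. The four layers output $(\alpha,0)$, $(\alpha,\beta)$, $(c_1,0)$ and $(c_1,c_2)$, using a zero threshold to copy a coordinate. ∎

## 5 Conclusions

Proximal splitting with factorizations $B=A^\top SA-R$, $R\succeq0$, has worst-case rate $\Theta(1/k)$, like ISTA. This remains true when every layer is optimized for the dictionary and the data, and it is already true in dimension two. There, LISTA is exact at depth four while the depth of factorized networks grows linearly with the condition number. The factorization may explain the gains on particular problems, but it is not a necessary condition for them.

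Our constants are small and have not been optimized. The input distributions are constructed ones, so the results do not contradict the experiments of Moreau and Bruna. One case remains open: highly redundant dictionaries combined with unbounded mean step sizes. Section 2.3.2 shows that the kernel then offers a real advantage, and we do not know how large it can be.

## Appendix A. Construction of the Invariant Set

We prove Lemma 9. The closest precedents that we know are the boundedness theorems for successive projections of Aharoni et al. (1984) and Bárány et al. (1991). We do not use them.

**The curve.** Let $\phi_0=\arcsin(1/y)$. For $\phi\in[\phi_0,\pi]$, put

$$\mathbf t=(\cos\phi,\sin\phi),\qquad \mathbf n=(\sin\phi,-\cos\phi),\qquad b=\mathbf t^\top B\mathbf t .$$

Then $\mathbf t'=-\mathbf n$, $\mathbf n'=\mathbf t$ and $b'=-2\,\mathbf n^\top B\mathbf t$. Moreover $b>0$ and $\cos^2\phi\le b\le1$. Define

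$$\ell(\phi)=\frac1{\sqrt{b(\phi)}}\left(\sqrt{b(\phi_0)}\,\cot\phi_0-\int_{\phi_0}^\phi\sqrt b\right).$$

The bracket is at least $\cos\phi_0\cot\phi_0-\pi=y-1/y-\pi>1$. Therefore

$$\ell>1,\qquad \ell'=-1+\ell\,\frac{\mathbf n^\top B\mathbf t}{b}.$$

Since $B$ is invertible, we can define $z(\phi)$ by

$$g(z(\phi))=\mathbf t-\ell\,\mathbf n. \tag{7}$$

At $\phi_0$ the right side equals $(0,y)$, so $z(\phi_0)=0$. Differentiating (7) gives

$$-Bz'=-(1+\ell')\,\mathbf n-\ell\,\mathbf t=-\frac\ell b\,B\mathbf t,\qquad\text{that is,}\qquad z'=\frac\ell b\,\mathbf t .$$

It follows that $\mathbf t^\top z>0$ on $(\phi_0,\pi/2]$. At $\phi=\pi$, the first coordinate of (7) gives $p=1$, so $\mathbf t^\top z=-1$. Let $\phi_1\in(\pi/2,\pi)$ be the first zero of $\mathbf t^\top z$ after $\phi_0$. Since $(\mathbf n^\top z)'=\mathbf t^\top z$, we have

$$\mathbf t^\top z\ge0\quad\text{and}\quad\mathbf n^\top z>0\qquad\text{on }(\phi_0,\phi_1]. \tag{8}$$

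In particular, $z(\phi_1)=\rho_1\mathbf n(\phi_1)$ for some $\rho_1>0$.

**The arc.** On $[\phi_1,\pi]$, replace the curve by $z(\phi)=\rho_1\mathbf n(\phi)$. Along this arc,

$$\mathbf t^\top g=y\sin\phi-\rho_1\mathbf t^\top B\mathbf n=y\sin\phi+\rho_1(1-1/\kappa)\sin\phi\,|\cos\phi| .$$

By (7), this equals $1$ at $\phi_1$. Hence $\sin\phi_1\le1/5$ and $\pi-\phi_1<1/4$. Both terms on the right are nonnegative and nonincreasing on $[\phi_1,\pi]$, so $0\le\mathbf t^\top g\le1$ there. Next,

$$(\mathbf n^\top g)'=\mathbf t^\top g-\rho_1\mathbf n^\top B\mathbf t=2\,\mathbf t^\top g-y\sin\phi\le2,$$

and $\mathbf n^\top g=-\ell<-1$ at $\phi_1$. Altogether,

$$0\le\mathbf t^\top g\le1\quad\text{and}\quad\mathbf n^\top g<0\qquad\text{on the arc.} \tag{9}$$

**The set $K$.** The glued curve runs from $0$ to $(0,\rho_1)$, and its velocity is always a positive multiple of $\mathbf t(\phi)$. Complete it by its mirror image under $p\mapsto-p$. Along the resulting closed curve, the tangent angle increases strictly and continuously from $\phi_0$ to $2\pi-\phi_0$.

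This curve therefore bounds a compact, strictly convex set $K$. The outer normal at $z(\phi)$ is $\mathbf n(\phi)$, and the only corner is at $0$. The tangent cone at $0$ is $\{z:v^\top z\ge\|z\|/y\}$. By strict convexity, $K$ meets the boundary of this cone only at $0$. This proves (1).

**Feasible directions.** Property (2) is clear at interior points. At $0$, feasibility means $a^\top v>1/y$. Then $a$ is interior to the tangent cone, and (2) holds.

By symmetry, it remains to consider $z=z(\phi)$ with $\phi\in(\phi_0,\pi]$. Directions with $\mathbf n^\top a<0$ enter $K$. Every other unit direction has the form $a=\cos\theta\,\mathbf t+\sin\theta\,\mathbf n$ with $\theta\in[0,\pi]$. We check that none is feasible.

- Suppose $\phi\le\phi_1$ and $\theta\le\pi/2$. Then $a^\top z\ge0$ by (8), and $a^\top g=\cos\theta-\ell\sin\theta\le1$ by (7).
- Suppose $\phi\le\phi_1$ and $\theta\ge\pi/2$. Since $\ell>1$, we get $a^\top g\le-|\cos\theta|-\sin\theta\le-1$.
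- Suppose $\phi\ge\phi_1$. Then $a^\top z=\rho_1\sin\theta\ge0$, and $a^\top g\le1$ by (9).

In each case $a^\top g\le\operatorname{sgn}(a^\top z)$. This proves (2). ∎

## Appendix B. Proof for Generic Dictionaries

We prove Corollary 7 using the following estimate (Szarek, 1991; in this form, Wei, 2016, Corollary 1.11). There are universal constants $c,C>0$ such that, for $1\le l\le n$, the $l$-th smallest singular value $t_l$ of an $n\times n$ standard Gaussian matrix satisfies

$$\mathbb P\big(cl/\sqrt n\le t_l\le Cl/\sqrt n\big)\ge1-e^{-cl}. \tag{10}$$

Let $X$ consist of the first $m$ columns of this matrix. Write $D=X\Lambda^{-1}$, where $\Lambda$ is the diagonal matrix of column norms. Let $\tau_1\le\dots\le\tau_m$ be the singular values of $X$, and let $v$ be a unit right singular vector for $\tau_1$. Since $B^{-1}=\Lambda(X^\top X)^{-1}\Lambda$, testing on the signs of $v$ gives

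$$\Gamma(D)\ \ge\ \frac{\Lambda_{\min}^2}{\Lambda_{\max}^2}\cdot\frac{\|v\|_1^2}{\tau_1^2\sum_i\tau_i^{-2}}. \tag{11}$$

We control the three quantities in (11), each outside an event of probability at most $\delta/3$.

*Column norms.* Since $m\le n$, the chi-square tail bounds and a union bound give $\Lambda_{\max}\le C_\delta\Lambda_{\min}$, with $C_\delta$ depending only on $\delta$.

*The singular vector.* Up to sign, $v$ is uniform on the sphere, so $\mathbb E\|v\|_4^4=3/(m+2)$. The inequalities of Hölder and Markov give $\|v\|_1^2\ge\|v\|_4^{-4}\ge\delta m/9$.

*The singular values.* Choose $l_0$ with $\sum_{l\ge l_0}e^{-cl}\le\delta/3$, and assume that the event in (10) holds for all $l_0\le l\le n$. Put $J=\max(l_0,n-m+1)$. If $J>m$, then $m/(n-m+1)<l_0$, and the corollary follows from $\Gamma(D)\ge1$. Otherwise, Cauchy interlacing gives $\tau_i\ge t_i$ and $\tau_1\le t_{n-m+1}\le t_J$. Hence

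$$\tau_1^2\sum_i\tau_i^{-2}\le J+\frac{C^2J^2}{c^2}\sum_{i>J}\frac1{i^2}\le\Big(1+\frac{C^2}{c^2}\Big)\,l_0\,(n-m+1).$$

Substituting the three bounds into (11) proves the corollary. ∎
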